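# Discretized Formulations with Gaps Independent of Network Size for Undirected Uniform Buy-at-Bulk Multicommodity Transshipment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integer multicommodity flow problems in which each commodity has arbitrarily many origins and destinations. The network is undirected and uncapacitated. The cost of an edge is its length times a nondecreasing subadditive function of its total flow, the function being the same on all edges. We introduce valid inequalities for the discretized, or point-based, formulation, together with deterministic polynomial-time algorithms that generate these inequalities and construct integer flows. For rent-or-buy costs, the resulting lower and upper bounds differ by an absolute constant factor, for any number of commodities. For general subadditive costs, they differ by a factor $O(\log(|K|+1))$, where $K$ is the set of commodities. This factor does not depend on the number of nodes, origins or destinations, and one flow attains it for all cost functions at once. Among guarantees of this simultaneous kind, it is best possible up to a factor $O(\log\log|K|)$.

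**Keywords.** Multicommodity transshipment, buy-at-bulk, rent-or-buy, discretization, valid inequalities, approximation algorithms.

## 1 Introduction

We consider the integer multicommodity flow problem of Gendron and Gouveia [11] in the presence of economies of scale. Let $G=(N,E)$ be a connected undirected network with $n$ nodes, positive integer edge lengths $\ell_e$, and no capacities. Each commodity $k\in K$ has a supply vector $d^k\in\mathbb Z^N$ with sum zero. As in [11], a commodity may have many origins and destinations, and any of its origins may serve any of its destinations. Let $D>0$ be the total supply of all commodities.

A total flow $q$ on edge $e$ costs $\ell_e\,g(q)$, where $g(0)=0$, $g$ is nondecreasing, and $g(q+q')\le g(q)+g(q')$. Nondecreasing concave costs, fixed charges and the staircase costs $\lceil q/u\rceil$ all have this form. The case $g(q)=\min\{q,p\}$, with $p$ a positive integer, is called *rent-or-buy*.

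Let $x^k_e$ be the signed flow of commodity $k$ on edge $e$, and let $\partial x^k$ be the vector of net outflows. Let the binary variable $y^q_e$ indicate that the total flow on $e$ is $q$. The undirected version of the *point-based model* of [11], denoted $BP$, is

$$v(BP)=\min\ \sum_{e\in E}\ell_e\sum_{q=1}^{D}g(q)\,y_e^q \tag{1}$$

$$\partial x^k=d^k,\qquad k\in K, \tag{2}$$

$$\sum_{k\in K}|x_e^k|\le\sum_{q=1}^D q\,y_e^q,\qquad e\in E, \tag{3}$$

$$\sum_{q=1}^D y_e^q\le 1,\quad y_e\in\{0,1\}^D,\qquad e\in E. \tag{4}$$

The solutions we construct have integer commodity flows and satisfy (3) with equality. Charging the two directions of an edge separately changes costs by a factor of at most two.

The formulations in [11] are compared with one another and tested computationally, but their gaps to the optimum are not bounded. The known guarantees mostly concern restricted supply vectors.

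- When each commodity is one origin-destination pair, tree embeddings give the ratio $O(\log(|K|+1))$ [5, 10], and rent-or-buy admits a constant ratio [18, 19]. Recent work on edge-dependent cost functions also concerns prescribed pairs [12].
- With one commodity and one destination, concave costs admit a constant ratio [17], even simultaneously for all such costs [13].
- For a pure fixed charge, arbitrary supply vectors give a proper-function forest problem, which admits the ratio 2 [14].

Several origins and destinations also arise in branched transport, for which heuristics have been developed [20]. For the general problem, and already for its rent-or-buy case, the best published guarantee we know is the ratio $O(\log n)$ that follows from [5, 10]. The methods for prescribed pairs do not apply directly, since the best pairing within one commodity depends on the edges used by the others.

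We prove two main results for arbitrary supply vectors, under the assumptions above.

1. For rent-or-buy costs, polynomially many valid inequalities reduce the gap of $BP$ to an absolute constant, and an integer solution within this gap can be found in polynomial time (Theorem 1).
2. For general $g$, the same holds with the factor $O(\log(|K|+1))$. Neither the inequalities nor the solution depend on $g$ (Theorem 2).

Under standard complexity assumptions, the factor in the second result cannot be made an absolute constant [3]. Under similar assumptions, the result fails for edge-dependent cost functions, even with one commodity [8].

Section 2 derives the inequalities. Section 3 presents the cutting-plane algorithm for rent-or-buy costs, and Section 4 treats general costs. Section 5 concludes.

We write $v(M)$ for the optimal value of a model $M$ and $\overline M$ for its linear programming (LP) relaxation. We may assume that each edge is a shortest path between its ends. We regard every pair of nodes as an edge whose length is their distance in $G$. By subadditivity, moving flow from these added edges to shortest paths does not increase its cost.

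A *routing* is a family of commodity flows. Its *load* on $e$ is $\sum_k|x_e^k|$, and its *mass* is the sum over the edges of length times load. For a pseudometric $\lambda$ on $N$, let $W_\lambda(d)$ be the least mass, with lengths $\lambda$, of a routing that satisfies (2). An integer acyclic routing attains it. By LP duality, $W_\lambda(d)$ is the maximum of

$$\langle d,\psi\rangle=\sum_{k\in K}\sum_{i\in N}d_i^k\,\psi^k(i)$$

over families $\psi=(\psi^k)$ of functions that are 1-Lipschitz for $\lambda$. Finally, $\ell_F$ is the shortest-path distance when the edges of $F$ have length zero, and $\delta(U)$ is the set of edges with exactly one end in $U$. All constants hidden by $O(\cdot)$ are absolute.

## 2 Valid Inequalities from Discretization

The cutset inequalities of [11] divide each point $q$ by an integer $p$ and round the result. We instead truncate $q$ at $p$, and work with

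$$z_e^p=\sum_{q=1}^D\min\{q,p\}\,y_e^q .$$

Section 2.1 expresses the objective approximately in these quantities. Section 2.2 gives the inequalities they satisfy.

### 2.1 Reduction to Rent-or-Buy Costs

Let $J$ be the least positive integer with $2^J\ge D$. The following reduction is standard for concave costs; see [13].

**Proposition 1** *From the values $g(2^j)$, $0\le j\le J$, one can compute $\alpha_0,\dots,\alpha_J\ge0$ such that*

$$\tfrac12\,g(q)\le\sum_{j=0}^J\alpha_j\min\{q,2^j\}\le 3\,g(q),\qquad q=0,1,\dots,D.$$

**Proof:** The function $\hat g(t)=\min_j\,(1+t/2^j)\,g(2^j)$ is nonnegative, nondecreasing and concave for $t\ge0$. Subadditivity gives $\hat g(q)\ge g(q)$. Let $f$ vanish at 0, agree with $\hat g$ at $1,2,4,\dots,2^J$, be linear between these points, and be constant afterwards. Then $f$ is concave and nondecreasing, so it is a nonnegative combination of the functions $\min\{q,2^j\}$. For $2^j\le q\le2^{j+1}\le 2^J$,

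$$g(q)/2\le g(2^j)\le f(q)\le\hat g(2^{j+1})\le3g(2^j)\le3g(q).\qquad\blacksquare$$

### 2.2 Truncated-Load Inequalities

Fix $p$ and a pseudometric $\lambda$. For a function $h\ge0$ on $N$, define

$$\Phi(h)=\max\{\langle d,\psi\rangle:\ \psi^k\text{ is 1-Lipschitz and }|\psi^k|\le h,\ k\in K\}.$$

This LP gives the least routing cost when units may also be created or discarded at each node $i$ at price $h(i)$.

A *ball* is a pair $(i,r)$, where $i\in N$ and $r$ is an integer power of two, possibly less than one. Its *tent* is the function $\tau_{i,r}(j)=\max\{0,r-\lambda(i,j)\}$. The ball is *overloaded* if $\Phi(\tau_{i,r})>pr$.

In general, a short edge with a very large flow can make the truncated cost much smaller than the linear cost. The next result shows that this requires an overloaded ball. Its proof adapts the Lipschitz truncation method from the calculus of variations [1].

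**Proposition 2** *Let $h\ge0$ be 1-Lipschitz for $\lambda$, and suppose that no ball $(i,r)$ with $r\le h(i)/2$ is overloaded. Then, with $\gamma=2400$, the following inequality is valid for $BP$:*

$$\sum_{e=uv}\min\{\lambda(u,v),\,h(u)+h(v)\}\,z_e^p\ \ge\ \Phi(h)/\gamma. \tag{5}$$

**Proof:** Fix a feasible solution, and put $x_e=\sum_q q\,y_e^q$ and $E^*=\{e:x_e>p\}$. The coefficients in (5) define a pseudometric $\mu\le\lambda$, and the left-hand side equals

$$p\,\mu(E^*)+\sum_{e\notin E^*}\mu_ex_e .$$

Let $\mu_0$ be the shortest-path distance obtained from $\mu$ by giving the edges of $E^*$ length zero.

1) For each node $i$, let $\rho(i)$ be the largest $s\in[0,h(i)/12]$ for which the edges of $E^*$ with an end within $\mu$-distance $s$ of $i$ have total $\mu$-length at least $s/2$. We claim that

$$\mu(i,j)\le48\,\mu_0(i,j)+12\rho(i)+12\rho(j). \tag{6}$$

Put $s=\min\{\mu(i,j),h(i)/12\}$, and suppose that $s>2\mu_0(i,j)$. Follow a simple $\mu_0$-shortest path from $i$ to $j$ until it first reaches $\mu$-distance at least $s$ from $i$. The edges traversed have total $\mu$-length at least $s$, and those outside $E^*$ account for less than $s/2$. Hence $s\le\rho(i)$.

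In all cases, therefore, $\min\{\mu(i,j),h(i)\}\le24\mu_0(i,j)+12\rho(i)$. Adding the same inequality for $j$ gives (6), because $\mu(i,j)\le h(i)+h(j)$.

2) Let $\psi$ attain $\Phi(h)$. Each $\psi^k$ is 1-Lipschitz for $\mu$. Define

$$\varphi^k(i)=\min_j\{\psi^k(j)+12\rho(j)+48\mu_0(i,j)\},\qquad \chi=\psi-\varphi .$$

Each $\varphi^k$ is 48-Lipschitz for $\mu_0$, so (2) and (3) give

$$\langle d,\varphi\rangle\le48\sum_{e\notin E^*}\mu_ex_e. \tag{7}$$

Each $\chi^k$ is 49-Lipschitz for $\lambda$, and $|\chi^k|\le12\rho$ by (6).

3) Scan the nodes with $\rho(i)>0$ in decreasing order of $\rho$. Select $i$ if its closed $\mu$-neighborhood of radius $\rho(i)$ is disjoint from those already selected. Let $i_1,\dots,i_m$ be the selected nodes. An edge meets at most two of their neighborhoods, so

$$\sum_a\rho(i_a)\le4\mu(E^*).$$

Let $s_a$ be the power of two in $[3\rho(i_a),6\rho(i_a))$, and put $\tau_a=\tau_{i_a,s_a}$. Since $s_a\le h(i_a)/2$, the ball $(i_a,s_a)$ is not overloaded, and $\tau_a$ is unchanged if $\mu$ replaces $\lambda$ in its definition. Every node $i$ with $\rho(i)>0$ is within $\mu$-distance $2\rho(i_a)$ of some $i_a$ with $\rho(i_a)\ge\rho(i)$. Thus $\rho\le\max_a\tau_a$.

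Let $\chi_a$ be obtained by clipping each $\chi^k$ pointwise at $\pm49\max\{\tau_1,\dots,\tau_a\}$, and put $\chi_0=0$. Then $\chi_m=\chi$. Each component of $\chi_a-\chi_{a-1}$ is 98-Lipschitz and is at most $49\tau_a$ in absolute value. Therefore

$$\langle d,\chi\rangle\le98\sum_a\Phi(\tau_a)\le98\,p\sum_as_a\le2352\,p\,\mu(E^*).$$

Together with (7), this proves (5). ■

## 3 Cutting-Plane Algorithm for Rent-or-Buy Costs

We use the round-or-cut method [6]: given a candidate vector $z$, we either construct a solution of comparable cost or find a violated inequality. Section 3.1 derives from $z$ the pseudometrics in which to apply Proposition 2. Section 3.2 gives the algorithm.

### 3.1 Network Decomposition

The decomposition buys edges near the places where $z$ is dense, and then splits the problem into parts in which $z$ is sparse away from one node. It draws on moat growing [2, 14, 19] and on the dense balls of Mettu and Plaxton [23].

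**Proposition 3** *Let $z\ge0$ be rational edge weights, let $V=\sum_e\ell_ez_e$, and let $\theta>0$ be rational. In polynomial time, one can compute an edge set $F$ and a family of pseudometrics $\lambda_U$, each with a distinguished node $o_U$, such that:*

*a) $W_{\ell_F}(d)\le\sum_UW_{\lambda_U}(d)$.*

*b) $\theta\,\ell(F)=O(V)$ and $\sum_U\sum_e\lambda_U(e)z_e=O(V)$.*

*c) Whenever $1/2\le r\le\lambda_U(i,o_U)/512$, the edges with an end within $\lambda_U$-distance $r$ of $i$ satisfy*

$$\sum_e z_e\min\{\lambda_U(e),r\}\le610\,\theta r.$$

*Every value of $\lambda_U$ is a sum of at most $n$ edge lengths.*

**Proof:** We describe the procedure and then verify the three claims.

*Procedure.* Phase $t=0,1,\dots$ works at scale $r_t=16^t$. We maintain a partition of $N$ into *blocks*, each with a center and a radius. Initially the blocks are single nodes of radius zero. The procedure also creates *links*, which are pairs of nodes to be connected by $F$, and node sets called *regions*, each declared *light* or *heavy*. We write $t(U)$ for the phase that creates region $U$.

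We use two shortest-path distances. In $\ell^t$, the links of phases up to $t$ have length zero. In $\hat\ell^t$, movement inside each block present at the start of phase $t$ is free. Put $\hat B_t(i)=\{j:\hat\ell^t(i,j)\le r_t\}$.

At the start of a phase, an edge is *live* if no existing region contains both its ends. A light region is *live* if no region created after it contains it. Define

$$w_t(i)=\sum_ez_e\min\{\ell_e,r_t\}+\frac\theta2\sum_Ur_{t(U)},$$

where the sums range over the live edges with an end in $\hat B_t(i)$ and the live light regions contained in $\hat B_t(i)$. Node $i$ is *dense* if $w_t(i)\ge\theta r_t$.

Phase $t$ has three steps, in which all distances refer to $\hat\ell^t$.

1. *Seeds.* Choose a maximal set of dense nodes at pairwise distance greater than $2r_t$. Their blocks, together with the heavy regions of phase $t-1$, are the *initial seeds*.

2. *Links.* A shortest path is viewed as a sequence of distinct blocks. To *buy* it is to link the centers of consecutive blocks and declare all its blocks seeds. A *group* is a maximal set of seeds connected by links of this phase. Apply the following rules as long as possible.
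   - (i) If two groups are within distance $12r_t$, buy a shortest path among those that join different groups.
   - (ii) For each block within distance $6r_t$ of the seeds, fix a shortest path to the set of seeds. If the radii of the non-seed blocks on one of these paths total at least $r_t$, buy that path.

3. *Regions.* For each group, let $N_\sigma$ be the set of nodes within distance $\sigma$ of it. Make $N_{6r_t}$ a block of radius $9r_t$, whose center is the center of one of its seeds. If $z(\delta(N_\sigma))\le\theta$ for some $\sigma\in[3r_t,4r_t]$, declare one such $N_\sigma$ a light region. Otherwise declare $N_{6r_t}$ a heavy region. The region $U$ has the center $o_U$ and the radius $R_U=9r_t$ of its block.

Each purchase merges two groups or adds a seed, so Step 2 terminates. Once $r_t$ exceeds the diameter, a phase either has no seed or creates the light region $N$, and no later phase has a seed. The running time is therefore polynomial.

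The new blocks are disjoint by rule (i), and the regions form a laminar family. By induction, the center of a block is also the center of every earlier region that contains it. We need two further facts.

- **(F1)** Every node of a block created in phase $t$ is within $\ell^t$-distance $9r_t$ of its center. Indeed, the node's final path in rule (ii) has length at most $6r_t$. By induction, crossing the non-seed blocks adds less than $2r_t$, and reaching the center of the seed adds at most $9r_{t-1}<r_t$.
- **(F2)** Every region starts a *chain* of nested regions of consecutive phases, all heavy except the last, whose centers are connected by links. This holds because a heavy region is a seed in the next phase.

*Length of $F$.* Let $P$ be the sum of $r_t$ over the initial seeds of all phases. Every group contains an initial seed, so $\sum_Ur_{t(U)}\le P$.

Each dense node chosen in Step 1 satisfies $\theta r_t\le w_t(i)$, and the sets $\hat B_t(i)$ of these nodes are disjoint within a phase. A light region counted in one of these weights ceases to be live. The regions thus contribute at most $\theta P/2$ over all phases.

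An edge is counted at most twice per phase, and it ceases to be live when it is counted with $\ell_e\le r_t$. Its total contribution is at most

$$2z_e\Big(\ell_e+\sum_{t:\,r_t<\ell_e}r_t\Big)\le5z_e\ell_e. \tag{8}$$

For a heavy region of phase $t$,

$$\theta r_t\le\int_{3r_t}^{4r_t}z(\delta(N_\sigma))\,d\sigma\le\sum_ez_e\min\{\ell_e,r_t\},$$

where the sum is over the live edges with an end in $N_{4r_t}$. Bound (8) applies to these charges too. A heavy region contributes $16r_t$ to $P$, so

$$\theta P\le\theta P/2+5V+80V,\qquad\text{that is,}\qquad\theta P\le170V.$$

To construct $F$, take the links in order. For each one, add the ordinary edges of a shortest path between its ends in which earlier links are free. By (F1), a purchase costs at most $14r_t$ plus twice the total radius of its non-seed blocks.

Rule (i) is used at most once per initial seed. Under rule (ii), the cost is at most 16 times that total radius. A block becomes a seed at most once, so

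$$\ell(F)\le14P+16\cdot9P=O(V/\theta).$$

*The pseudometrics.* Let $\mathcal L$ consist of the light regions and one additional copy of $N$. This copy has phase $\infty$, and its center is the center of any final block. The *parent* of a light region is the earliest later member of $\mathcal L$ that contains it. For $U\in\mathcal L$, define

$$\pi_U(i)=\begin{cases}o_U,&i\notin U,\\ o_{U'},&i\text{ lies in a child }U'\text{ of }U,\\ i,&\text{otherwise,}\end{cases}\qquad\quad\lambda_U(i,j)=\ell^{t(U)}(\pi_U(i),\pi_U(j)).$$

Note that $\pi_U(o_U)=o_U$. Writing $\mathbf 1_i$ for a unit vector, we have the telescoping identity

$$\sum_{U\in\mathcal L}\big(\mathbf 1_{\pi_U(i)}-\mathbf 1_{o_U}\big)=\mathbf 1_i-\mathbf 1_{o_N}.$$

Since each $d^k$ has sum zero, it is the sum of its images under the maps $\pi_U$. As $\ell_F\le\ell^t$ for every $t$, this proves a).

If $e\in\delta(U)$, then $\lambda_U(e)\le R_U$. For the earliest $U\in\mathcal L$ that contains both ends of $e$, the value $\lambda_U(e)$ is at most $\ell_e$ plus the radii of the children containing these ends. For every other $U$, it is zero. Hence

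$$\sum_{U\in\mathcal L}\sum_e\lambda_U(e)z_e\le V+2\theta\sum_{U\text{ light}}R_U\le V+18\theta P,$$

which completes the proof of b).

*Proof of c).* We may assume that $i=\pi_U(i)\in U$. Put $t^*=t(U)$ and $B=\{j:\ell^{t^*}(i,j)\le r\}$, so that $o_U\notin B$. Only the edges with $\lambda_U(e)>0$ and an end mapped into $B$ by $\pi_U$ contribute to the sum. Call these edges *relevant*.

Let $t$ be least with $r_t\ge2r$. Then $r_t<32r$, and $t\le t^*$ by (F1).

*Case 1: $B$ contains the center of a seed of some phase $t'\in[t,t^*]$.* Take $t'$ largest, and let $Q$ be the region created from that seed's group. Paths of length at most $r$ from $i$ stay in $B$, so they use no link of a phase after $t'$. The groups of phase $t'$ are more than $12r_{t'}$ apart. Consequently, every node of $B$ is within $\hat\ell^{t'}$-distance $2r$ of this one group, and $B\subseteq Q$. The links of the group also give $o_Q\in B$.

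If $t'=t^*$, then $Q=U$, contrary to $o_U\notin B$. Hence $t'<t^*$, and $Q$ is light by the maximality of $t'$. Thus $B$ lies in one child $U'$ of $U$. All relevant edges belong to $\delta(U')$, and the sum is at most $\theta r$.

*Case 2: $B$ contains no such center.* Paths of length at most $r$ from $i$ now use only links of phases before $t$. Every child whose center is in $B$ also has phase before $t$. Each relevant edge therefore has an end in $U$ within $\hat\ell^t$-distance $r$ of $i$.

We claim that $i$ lies in no region of phase $t$. Otherwise, consider the chain of that region. If it ends before phase $t^*$, then $i$ lies in a child of phase at least $t$. Since $i=\pi_U(i)$, it is the center of that child, and Case 1 applies. If the chain reaches phase $t^*$, it ends at $U$. Then (F1) and (F2) give $\lambda_U(i,o_U)\le9r_t<512r$, a contradiction.

The claim implies that $i$ is not dense in phase $t$, so $w_t(i)<32\theta r$. It also implies that no seed of phase $t$ meets $\hat B_t(i)$. By (F2), every region of phase before $t$ that meets $\hat B_t(i)$ then has a chain that ends before phase $t$. It follows that all relevant edges are live in phase $t$. So are all children of $U$ of phase before $t$ that meet $\hat B_t(i)$.

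At most one child of phase at least $t$ meets $\hat B_t(i)$. To see this, take such a child of least phase $t'$. Its block extends at least $2r_{t'}$ beyond it, and hence contains $\hat B_t(i)$. Any other region of phase at least $t'$ that meets $\hat B_t(i)$ contains this whole block, and cannot be another child.

We can now bound the sum. The relevant edges in $\delta(U)$ contribute at most $\theta r$. Any other relevant edge has $\lambda_U(e)$ at most $\ell_e$ plus the radii of the children containing its ends. These radii matter only when $\ell_e\le r$, in which case both ends lie in $\hat B_t(i)$. Since $z(\delta(U'))\le\theta$ for each child $U'$, the sum is at most

$$\theta r+w_t(i)+\theta\sum_{U'\text{ child meeting }\hat B_t(i)}\min\{R_{U'},r\}\ \le\ 2\theta r+19\,w_t(i)\ \le\ 610\,\theta r.\qquad\blacksquare$$

### 3.2 Separation and Rounding

We use the ellipsoid method in the following form [16, Chapter 6]. Suppose that a polynomial-time procedure, given a rational point, either reports success or returns a violated inequality whose encoding length is polynomial in the size of the instance. Then one can, in polynomial time, either reach a success or collect an infeasible system of returned inequalities.

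**Theorem 1** *There is an absolute constant $C$ with the following property. Given $G$, $\ell$, $d$ and a positive integer $p$, a deterministic polynomial-time algorithm computes an edge set $F$ and a list of inequalities in $z^p$, valid for $BP$, such that*

$$p\,\ell(F)+W_{\ell_F}(d)\le C\,v_p .$$

*Here $v_p$ is the minimum of $\sum_e\ell_ez_e$ subject to the list and to $0\le z\le p$. In particular, the rent-or-buy problem has a $C$-approximation with integer commodity flows, for any number of commodities and arbitrary supply vectors.*

**Proof:** Scale the lengths to be multiples of 512, and put $\theta=p/(1300\gamma)$. For a target value $\Gamma$, apply the ellipsoid method to the constraints $0\le z\le p$ and $\sum_e\ell_ez_e\le\Gamma$.

At a point $z$ that satisfies them, apply Proposition 3. For each pair $(\lambda,o)=(\lambda_U,o_U)$, put $h=\lambda(\cdot,o)/512$, and call a ball $(i,r)$ *admissible* if $r\le h(i)/2$.

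Positive values of $\lambda$ are at least 512. For $r\le1/2$, the ball $(i,r)$ is therefore admissible exactly when $\lambda(i,o)>0$. It is overloaded exactly when $\sum_k|d^k(Z)|>p$, where $Z=\{j:\lambda(i,j)=0\}$. It thus suffices to test the polynomially many admissible balls of radius at least $1/2$.

1) Suppose that one of these balls is overloaded. Choose such a ball $(i,r)$ of least radius, and let $\tau$ be its tent. The inequality

$$\sum_{e=uv}\min\{\lambda(u,v),\tau(u)+\tau(v)\}\,z_e\ge pr/\gamma \tag{9}$$

is valid. For $r=1/2$, it follows from $z(\delta(Z))\ge p$, which is valid because more than $p$ units must cross that cut. For $r>1/2$, it follows from Proposition 2 applied to $\tau$, since every ball $(j,s)$ with $s\le\tau(j)/2$ is admissible and has $s<r$.

By Proposition 3c, the left-hand side of (9) at the current point is at most $1220\,\theta r<pr/\gamma$. We return (9).

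2) Suppose that no admissible ball is overloaded. An optimal dual solution for $W_\lambda(d)$, shifted to vanish at $o$ and divided by 512, shows that $\Phi(h)\ge W_\lambda(d)/512$. By Proposition 2, the inequality

$$\sum_e\lambda(e)\,z_e\ge\frac{W_\lambda(d)}{512\gamma} \tag{10}$$

is valid. We return it if it is violated.

If nothing is returned for any $U$, then (10) and Proposition 3a–b give $p\,\ell(F)+W_{\ell_F}(d)\le C'\Gamma$ for an absolute constant $C'$, and we report success. The inequalities (9) and (10) have encoding length polynomial in the instance, independently of $z$.

Start with $\Gamma=1/(2C')$, for which success is impossible, and double $\Gamma$ until the first success. This occurs at the latest when $\Gamma$ reaches the rent-or-buy optimum. The inequalities (9) and (10) collected for $\Gamma/2$ give $v_p\ge\Gamma/2$, so we may take $C=2C'$.

Finally, take an integer acyclic routing of least mass when the edges of $F$ are free. Its rent-or-buy cost is at most $p\,\ell(F)+W_{\ell_F}(d)$. ■

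## 4 General Subadditive Costs

To combine the solutions for different values of $p$, we must route the differences between them with both small mass and short support. Section 4.1 constructs a sparse network for this purpose, and Section 4.2 constructs the routing. Section 4.3 combines the values of $p$.

### 4.1 Spanners with a Few Free Edges

Light spanners were applied to network design by Mansour and Peleg [22], and near-optimal ones are constructed in [7]. Their guarantees depend on $n$. We remove this dependence by allowing a very short set of edges to be traversed for free. The proof uses ball growing [4] and local search for trees with many leaves [21].

**Proposition 4** *Let $X$ be the node set of a tree of length $L$, and let $m\ge1$ be an integer. In polynomial time, one can compute edge sets $H$ and $H'$ on $X$ with*

$$\ell(H)\le5L,\qquad\ell(H')=O(m2^{-m}L),$$

*such that any $u,v\in X$ are joined by a path in $H\cup H'$ whose edges outside $H'$ have total length $O(m\,\ell(u,v))$.*

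**Proof:** Assume $L>0$, and put $r_j=136^jL/n^2$. Initially $H'$ is empty, and $H$ consists of the tree and all pairs in $X$ at distance at most $r_0$. Thus $\ell(H)\le2L$.

We view edges as segments. At step $j\ge1$, we maintain a tree $T_j$ drawn in $H$, possibly with overlaps, such that every node of $X$ is within distance $r_j$ of $T_j$ in $H$. Its length is counted with multiplicity, and $T_1$ is the given tree.

Step $j$ serves the pairs with $r_{j-1}<\ell(u,v)\le r_j$, so $O(\log n)$ steps suffice. Put $r=r_j$ and $s=44r$. If $\ell(T_j)<s$, then all remaining pairs are within distance $46r$ in $H$, and we stop.

Otherwise, split $T_j$ into subtrees, called *pieces*, of lengths in $[s,3s]$. To do so, repeatedly detach a lowest part of length between $s$ and $2s$, and merge the remainder into an adjacent piece. Let $\mathcal T$ be a spanning tree of the intersection graph of the pieces. Assign each node of $X$ to a piece within distance $r$ of it.

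Join two distinct pieces by a *chord* if they are not adjacent in $\mathcal T$ and have assigned nodes $u,v$ with $\ell(u,v)\le r$. To *select* the chord is to add one such edge $uv$ to $H$. Let $a_j$ be the number of pieces incident to a chord.

1) *Serving the pairs.* Pairs assigned to equal or adjacent pieces are already within distance $O(r)$ in $H$. For the others, consider the graph formed by the chords. Let $B(\rho)$ denote the ball of radius $\rho$ around a given vertex in what remains of this graph.

While some vertex satisfies $|B(\rho+1)|\le2|B(\rho)|$ for an integer $0\le\rho<m$, select a breadth-first tree of $B(\rho+1)$ and delete $B(\rho)$. The ends of each deleted chord are joined by at most $2m$ selected chords.

In the remainder, every ball of radius $m$ has at least $2^m$ vertices. A maximal set of centers at pairwise distance greater than $2m$ therefore has size at most $a_j2^{-m}$. Select a breadth-first forest rooted at these centers. Its depth is at most $2m$.

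Call two centers neighbors if their distance is at most $4m+1$, and take a spanning forest of this relation. For each of its edges, add to $H'$ the edge between fixed nodes assigned to the two centers. This edge has length $O(mr)$.

The ends of every chord are now joined by at most $4m$ selected chords and some edges of $H'$. Crossing a piece or a selected chord takes length $O(r)$ in $H$, so all pairs of this step are served. We have selected at most $2a_j$ chords and added length $O(m2^{-m}a_jr)$ to $H'$.

2) *Shortening the tree.* If $a_j=0$, put $T_{j+1}=T_j$. Otherwise, work in the graph formed by $\mathcal T$ and all the chords. Starting from $\mathcal T$, exchange one edge at a time while this increases the number of leaves. Let $\mathcal T'$ be the resulting spanning tree and $f$ its number of leaves.

Suppose that a vertex of degree two in $\mathcal T'$ is incident to a non-tree edge. The next two vertices on the tree path to the other end of this edge cannot both have degree two. Otherwise, replacing the tree edge between them by the non-tree edge would gain a leaf. The vertex is thus among the first two or the last two on a maximal path of degree-two vertices.

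The tree $\mathcal T'$ has fewer than $2f$ vertices of degree other than two, and fewer than $2f$ such paths. Hence at most $10f$ pieces have degree at least three in the whole graph. A piece incident to a chord is either one of these or a leaf of $\mathcal T$. Therefore $a_j\le11f$.

Select the chords of $\mathcal T'$, of which there are at most $a_j$. Form $T_{j+1}$ from the non-leaf pieces, joined as in $\mathcal T'$. Each chord requires a connecting path of length at most $3r$. Every node of $X$ is within distance $r+3s+3r=r_{j+1}$ of $T_{j+1}$, and

$$\ell(T_{j+1})\le\ell(T_j)-fs+3a_jr\le\ell(T_j)-a_jr_j .$$

It follows that $\sum_ja_jr_j\le L$. Since step $j$ selects at most $3a_j$ chords, both length bounds hold. ■

### 4.2 Balancing Mass and Support

A family $b=(b^k)_{k\in K}$ of supply vectors is *balanced on* $F$ if each $b^k$ has sum zero on every component of $(N,F)$. From now on, let $m=\lceil2\log_2(|K|+1)\rceil$, so that $|K|\,m2^{-m}=O(1)$.

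We use two classical facts, both constructive in polynomial time.

- Every weighted graph has a Gomory–Hu tree. Each tree edge defines a cut whose weight equals the weight of that edge, and this is a minimum cut between its ends [15].
- A Steiner forest can be found whose length is at most twice the value of its cut relaxation [2, 14].

**Proposition 5** *Let $b$ be integer and balanced on $F$, let $p$ be a positive integer, and put $Z=p\,\ell(F)+W_\ell(b)$. In polynomial time, one can compute an integer routing for $b$ of mass $O(mZ)$ whose support has length $O(mZ/p)$.*

**Proof:** 1) We first confine the shipments to the components of a short forest. Take an integer routing of mass $W_\ell(b)$, viewed as a collection of shipments between pairs of nodes. Let $z$ be its load vector.

Contract the components of $F$, and compute a Gomory–Hu tree for the weights $z$. Contracting its edges of weight at least $p$ gives a tree of *classes*, which we root arbitrarily. Every cut of the contracted graph that splits a class has weight at least $p$. Hence $z/p$ is feasible for the Steiner forest relaxation that asks to connect each class. We can thus extend $F$ to a set $F'$ that connects every class, with

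$$\ell(F')\le\ell(F)+2W_\ell(b)/p\le2Z/p .$$

In the contracted graph, each commodity forms a circulation. Decompose it into simple cycles with integer weights. For each cycle, choose a class of least depth among those it visits. Then remove from the cycle, one at a time, the components that belong to other classes.

To remove a component that the cycle enters by $u\to v$ and leaves by $v'\to w$, replace these shipments by $u\to w$ and $v'\to v$. Net supplies are unchanged. The mass increases by at most $2\ell(v,v')$ per unit, and $\ell(v,v')$ is at most the length of $F$ inside that component.

If a component is removed from a cycle, the original cycle crosses the cut defined by the subtree of that component's class. Such cycles have total weight less than $p$. The new shipments therefore have mass at most $W_\ell(b)+2p\,\ell(F)\le2Z$, and each of them stays within a component of $F'$.

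2) Apply Proposition 4 to a spanning tree of each component of $F'$, and let $H$ and $H'$ be the unions of the resulting sets. Send each shipment along its path, omitting the edges of $H'$. This gives flows of mass $O(mZ)$ on a support of length $O(Z/p)$. The remaining supplies $b'$ are balanced on $H'$, and $W_\ell(b')=O(mZ)$ by the triangle inequality.

3) Process a spanning forest of $H'$ from the leaves upward. For each commodity, send fewer than $p$ units from each node to its parent, so that the supply left at the node is divisible by $p$. The supply left at each root is then divisible by $p$ as well. These flows have mass at most

$$|K|\,p\,\ell(H')=O(|K|\,m2^{-m}Z)=O(Z),$$

and their support has length $O(Z/p)$.

4) The remaining supplies $b''$ are divisible by $p$, and $W_\ell(b'')=O(mZ)$. Route them optimally in multiples of $p$. Every edge used carries at least $p$ units, so the support has length $O(mZ/p)$.

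The sum of the flows of steps 2–4 is the required routing. ■

### 4.3 Combining the Rent-or-Buy Solutions

We retain only the values of $p$ at which the bounds on rented mass and on bought length have both changed geometrically. This selection follows Goel and Post [13].

**Theorem 2** *From $G$, $\ell$ and $d$ alone, a deterministic polynomial-time algorithm computes an integer routing $x$ for $d$ and polynomially many valid inequalities in $z^1,z^2,z^4,\dots,z^{2^J}$. Let $BP+$ be model $BP$ with these inequalities added. For every nondecreasing subadditive $g$ with $g(0)=0$,*

$$v(BP)\ \le\ \sum_{e\in E}\ell_e\,g\Big(\sum_{k\in K}|x_e^k|\Big)\ \le\ O(\log(|K|+1))\;v(\overline{BP+}).$$

**Proof:** Apply Theorem 1 for $p=1,2,4,\dots,2^J$, and add all the resulting inequalities. Let $c_p(x)$ be the rent-or-buy cost of a routing $x$. We first construct $x$ with

$$c_p(x)=O(m\,v_p),\qquad p=1,2,4,\dots,2^J. \tag{11}$$

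Each application of Theorem 1 gives a pair $(F,\xi)$, where $\xi$ is the part of its routing outside $F$. Then $d-\partial\xi$ is balanced on $F$. Let $\kappa(p)$ be the minimum of $\operatorname{mass}(\xi)+p\,\ell(F)$ over these pairs. The function $\kappa$ is positive and nondecreasing, $\kappa(p)/p$ is nonincreasing, and $\kappa(p)\le Cv_p$ at the values under consideration.

For each such $p$, choose a minimizing pair $(F_p,\xi_p)$, so that

$$\operatorname{mass}(\xi_p)\le\kappa(p),\qquad\ell(F_p)\le\kappa(p)/p. \tag{12}$$

We modify the two extreme pairs. For $p=1$, add the support of $\xi_1$ to $F_1$ and set $\xi_1=0$. For $p=2^J$, use $F_p=\emptyset$ and a routing of least mass for $d$. Both changes preserve (12). The first does so because $\xi_1$ is integer, and the second because $W_\ell(d)\le W_{\ell_F}(d)+D\,\ell(F)$ for every $F$.

Put $p_0=1$. Given $p_a<2^J$, let $p_{a+1}$ be the least power of two $p\in(p_a,2^J]$ such that

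$$\kappa(p)\ge2\kappa(p_a)\qquad\text{and}\qquad\frac{\kappa(p)}p\le\frac{\kappa(p_a)}{2p_a}. \tag{13}$$

If there is none, put $p_{a+1}=2^J$. Define

$$b_a=\partial\xi_{p_{a+1}}-\partial\xi_{p_a},\qquad\beta_a=\kappa(p_a)/p_a,\qquad\rho_a=\kappa(p_{a+1}).$$

The families $b_a$ sum to $d$. By (12), $b_a$ is balanced on the set $F_{p_a}\cup F_{p_{a+1}}$ of length at most $2\beta_a$, and $W_\ell(b_a)\le2\rho_a$.

Since $\rho_a\ge\beta_a$, Proposition 5 with parameter $\lceil\rho_a/\beta_a\rceil$ gives a routing $x_a$ for $b_a$ of mass $O(m\rho_a)$ and support length $O(m\beta_a)$. For $x=\sum_ax_a$, subadditivity gives

$$c_p(x)=O(m)\sum_a\min\{\rho_a,\,p\beta_a\}.$$

Fix $a$ with $p_a\le p\le p_{a+1}$. Condition (13) holds at every step except possibly the last. The terms before $a$ therefore total at most $2\kappa(p_a)\le2\kappa(p)$. The terms after $a$, if there are any, total at most $2p\beta_{a+1}\le2\kappa(p)$.

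For term $a$, note that the value $p_{a+1}/2$ violates one of the conditions (13). If it violates the first, then $\rho_a\le4\kappa(p_a)\le4\kappa(p)$. If it violates the second, then $\beta_a\le4\kappa(p_{a+1})/p_{a+1}\le4\kappa(p)/p$. The whole sum is at most $8\kappa(p)$, which proves (11).

Move $x$ to shortest paths of $G$, and cancel the cycles of each commodity. This preserves (11) and leaves all loads at most $D$. By Proposition 1, the cost of $x$ under $g$ is at most

$$2\sum_j\alpha_j\,c_{2^j}(x)=O(m)\sum_j\alpha_j\,v_{2^j}.$$

By the same proposition, every feasible solution of $\overline{BP+}$ has value at least

$$\frac13\sum_j\alpha_j\sum_e\ell_ez_e^{2^j}\ \ge\ \frac13\sum_j\alpha_j\,v_{2^j}. \tag{14}$$

The theorem follows. ■

Although $BP$ has pseudo-polynomial size, the algorithm never constructs it. The lower bound on the right of (14) is computed in polynomial time from $J+1$ values of $g$.

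The usual girth argument for spanners shows that a flow independent of $g$ cannot do much better.

**Proposition 6** *There are instances with arbitrarily many commodities in which every integer routing costs $\Omega(\log|K|/\log\log|K|)$ times the optimum, either for $g(q)=q$ or for $g(q)=\min\{q,1\}$.*

**Proof:** For each $\Delta\ge3$, there is a connected $\Delta$-regular graph of girth at least $\Delta$ with $n\le\Delta^{O(\Delta)}$ nodes [9]. Give its edges unit length, and create a unit commodity between the ends of each edge. Then $|K|=n\Delta/2$ and $\Delta=\Omega(\log|K|/\log\log|K|)$. The two optimal values are $|K|$ and $n-1$.

A routing that uses at least half of the edges costs at least $n\Delta/4$ under the second function. In any other routing, at least half of the commodities travel a distance of at least $\Delta-1$. In both cases, the ratio is $\Omega(\Delta)$. ■

## 5 Conclusions

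On undirected uncapacitated networks with a common nondecreasing subadditive cost function, the point-based model can be strengthened in polynomial time so that its gap is independent of the size of the network. The gap is constant for rent-or-buy costs and $O(\log(|K|+1))$ in general, and integer flows within these factors can be computed. The classical guarantees for origin-destination pairs thus hold, in order of magnitude, for arbitrary supply vectors.

The constants in our proofs are large, and we have not tested the inequalities computationally. Proposition 2 remains valid when capacities are added, but the constructions of feasible flows do not. It is also open whether the gap of Theorem 1 can be attained by an explicit formulation of polynomial size, without the ellipsoid method.
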